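\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{multicol}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}

\newcommand{\MS}[1]{\textsc{Monotone 3-Sat-$(#1)$}}
\newcommand{\LMS}[1]{\textsc{Linear Monotone 3-Sat-$(#1)$}}

\title{\LMS{2,2} is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that \textsc{Monotone 3-Sat} is NP-complete for formulas in which (i) every clause has three distinct variables, (ii) every variable has exactly two unnegated and two negated appearances, and (iii) any two clauses share at most one variable, i.e., the formula is linear. Döcker~\cite{doecker19} obtained this result without~(iii). The main step is the construction of an unsatisfiable formula with all three properties. It can be checked without a computer.

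We also prove NP-completeness for linear monotone formulas with exactly $p$ unnegated and $q$ negated appearances of each variable, for all fixed $p,q\geq 1$ with $\min(p,q)\geq 2$ or $\max(p,q)\geq 5$. This covers every pair for which hardness is known without linearity. For each of these pairs, it is NP-hard to distinguish satisfiable instances from instances in which every assignment violates some constant fraction of the clauses.

Linearity says that the incidence graph has girth at least 6. We show that 6 cannot be replaced by an arbitrary constant unless $\mathrm{P}=\mathrm{NP}$: every formula with properties (i) and (ii) and sufficiently large girth is satisfiable.
\end{abstract}

\section{Introduction}

A reduction from \textsc{3-Sat} is usually easier to design if the clauses interact as little as possible. Three standard restrictions serve this purpose. One may bound the number of appearances of a variable. One may require \emph{monotone} clauses, whose literals all have the same sign. Finally, one may require the formula to be \emph{linear}, so that no two clauses have two variables in common. In this article we impose all three at once. Throughout, a clause of a \textsc{3-Sat} instance has exactly three \emph{distinct} variables. Under this convention, three appearances per variable guarantee satisfiability~\cite[Thm.\,2.4]{tovey84}, so four is the smallest number for which hardness can be expected.

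In \MS{p,q}, each variable has exactly $p$ unnegated and $q$ negated appearances. Döcker~\cite[Thm.\,1]{doecker19} proved NP-completeness for $(p,q)=(2,2)$, which strengthens the non-monotone result of Berman et al.~\cite{berman03}. Hardness is now known for all $p,q\geq 2$, and for $(k,1)$ and $(1,k)$ with $k\geq 5$; see Darmann and Döcker~\cite{darmann21}. For the remaining pairs of positive integers, a preprint of de Haan and Van Santvliet~\cite[Thm.\,3.5]{dehaan26} states that all instances are satisfiable (we do not use this result). Zhang et al.~\cite{zhang24} determined the smallest unsatisfiable formulas in the non-monotone setting.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|c|c|l|}
\hline
monotone & Clause overlap & $(p,q)$ & Complexity\\
\hline\hline
 & unrestricted & $(2,2)$ & NP-c~\cite{berman03}\\ \hline
\checkmark & unrestricted & $(2,2)$ & NP-c~\cite{doecker19}\\ \hline
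\checkmark & unrestricted & $p,q\geq2$; or $p\geq5$, $q=1$ & NP-c~\cite{darmann21}\\ \hline
\checkmark & unrestricted & $p\leq4$, $q=1$ & trivial~\cite{dehaan26}\\ \hline
\checkmark & at most one literal & $(4,4)$ & NP-c~\cite[Cor.\,1]{darmann19}\\ \hline
\checkmark & linear & $(2,2)$ & NP-c (Thm.~\ref{thm:main})\\ \hline
\checkmark & linear & $p,q\geq2$; or $p\geq5$, $q=1$ & NP-c (Thm.~\ref{thm:all})\\ \hline
 & large girth & $(2,2)$ & trivial (Thm.~\ref{thm:girth})\\ \hline
\end{tabular}
\caption{Results on \textsc{3-Sat} with exactly $p$ unnegated and $q$ negated appearances per variable. NP-c stands for NP-complete, and ``trivial'' means that every instance is satisfiable. The roles of $p$ and $q$ can be exchanged.}
\label{table:overview}
\end{table}

Without a bound on the appearances, \textsc{3-Sat} is NP-complete for linear formulas~\cite{porschen09}, although unsatisfiable linear formulas are considerably harder to construct than general ones~\cite{scheder09}. For \textsc{Not-All-Equal 3-Sat}, linearity has been combined with four appearances per variable~\cite[Thm.\,2]{darmann19}, and Darmann et al.~\cite{darmann26} recently refined this result. However, the usual translation to \textsc{3-Sat} replaces each constraint by two clauses on the same three variables. It therefore doubles the number of appearances and destroys linearity; the outcome is the result for $(4,4)$ in Table~\ref{table:overview}. The gadgets of~\cite{doecker19} are not linear either, since they repeatedly put one pair of variables into two clauses.

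Our main result is that \MS{2,2} is NP-complete for linear formulas (Theorem~\ref{thm:main}). We are not aware of an earlier hardness proof for linear \textsc{3-Sat} with four appearances per variable, even without monotonicity. The construction starts from twelve clauses of a gadget that Döcker found by computer search, and from a gadget of Berman et al. The new idea is to turn the former into a linear gadget that passes information from one \emph{pair} of variables to another pair. It uses each receiving variable only once, so two copies can feed the same pair. Several cases can then be merged and ruled out by a single clause.

We go on to show that linearity can be added to every known hardness result for \MS{p,q} (Theorem~\ref{thm:all}), and that the resulting problems have a constant inapproximability gap (Corollary~\ref{cor:gap}). In the opposite direction, forbidding all cycles up to some constant length in the incidence graph makes the case $(2,2)$ trivial (Theorem~\ref{thm:girth}).

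Section~\ref{sec:prelim} fixes the terminology. The unsatisfiable instance is built in Section~\ref{sec:construction}. Section~\ref{sec:reduction} contains the reduction and the result on large girth, and Section~\ref{sec:once} deals with the other pairs $(p,q)$. Two lemmas, a case distinction and a probability calculation, are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{literal} is a variable $x$ or its negation $\overline{x}$. A \emph{$k$-clause} is a set of $k$ literals on distinct variables, and a \emph{formula} is a finite set of clauses. A clause is \emph{positive} if none of its variables is negated, \emph{negative} if all are, and \emph{monotone} in both cases. A formula is monotone if all its clauses are. It is \emph{linear} if any two distinct clauses have at most one variable in common, regardless of signs. A truth assignment \emph{satisfies} a formula if it makes a literal of every clause true. The \emph{incidence graph} joins each clause to its variables, and the \emph{girth} of a formula is the length of a shortest cycle in this graph. Thus, a formula is linear if and only if its girth is at least 6. For fixed $p,q\geq1$ we study the following problem, which clearly lies in NP.

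\begin{center}
\noindent\fbox{\parbox{.95\textwidth}{
\LMS{p,q}\\
\textbf{Input.} A linear formula of monotone 3-clauses in which every variable belongs to exactly $p$ positive and exactly $q$ negative clauses.\\
\textbf{Question.} Is the formula satisfiable?
}}
\end{center}

A formula is \emph{$(p,q)$-admissible} if it meets these requirements with ``at most'' in place of ``exactly''.

\medskip
\noindent\textbf{Enforcers.} As in~\cite{berman03,doecker19}, gadgets are called \emph{enforcers}. The variables of an enforcer $\mathcal{E}(x_1,\ldots,x_r)$ other than its arguments are \emph{internal}, and they are created anew for each copy. We write $\overline{\mathcal{E}}(x_1,\ldots,x_r)$ for the result of negating all literals, including those on the arguments. An enforcer is \emph{tidy} if it is a linear set of monotone 3-clauses, each of which contains at most one argument variable. Such a clause shares at most one variable with any clause that avoids the internal variables. This gives a rule for assembling linear formulas.

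\begin{obs}\label{obs:glue}
Adding a tidy enforcer to a linear formula that contains none of its internal variables yields a linear formula.
\end{obs}

\section{Construction of an unsatisfiable instance of \LMS{2,2}}\label{sec:construction}

We first describe two small enforcers $\mathcal{T}$ and $\mathcal{P}$. From them we build an enforcer $\mathcal{D}$ for a 2-clause, and then an enforcer $\mathcal{S}$ for a 3-clause whose variables may coincide. Six copies of $\mathcal{S}$ give an unsatisfiable formula. In a last step we supply the missing variable appearances.

Arrange nine internal variables in a square:
\[
\begin{matrix} y_1&y_2&y_3\\ y_4&y_5&y_6\\ y_7&y_8&y_9 \end{matrix}
\]
For distinct variables $u,v,s,t$, the enforcer $\mathcal{T}(u,v;s,t)$ has the following clauses.
\begin{multicols}{3}
\begin{enumerate}
\item $\{\overline{y_1},\overline{y_2},\overline{y_3}\}$
\item $\{\overline{y_4},\overline{y_5},\overline{y_6}\}$
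\item $\{\overline{y_7},\overline{y_8},\overline{y_9}\}$
\item $\{\overline{y_1},\overline{y_4},\overline{y_7}\}$
\item $\{\overline{y_2},\overline{y_5},\overline{y_8}\}$
\item $\{\overline{y_3},\overline{y_6},\overline{y_9}\}$
\item $\{y_1,y_5,y_9\}$
\item $\{y_3,y_5,y_7\}$
\item $\{y_1,y_6,u\}$
\item $\{y_4,y_9,u\}$
\item $\{y_3,y_8,v\}$
\item $\{y_2,y_7,v\}$
\item $\{y_2,y_4,s\}$
\item $\{y_6,y_8,t\}$
\end{enumerate}
\end{multicols}
Up to renaming, clauses 1--12 are the gadget $\mathcal{G}$ of~\cite[Sec.\,3]{doecker19} without the clause $\{y_2,y_4,y_6\}$, which has two variables in common with clause~2.

Clauses 1--8 are the rows, columns and diagonals of the square. The six pairs of internal variables in clauses 9--14 are distinct, and none of them lies in a row, column or diagonal. The two pairs that accompany $u$ are disjoint, as are the two that accompany $v$. Hence, $\mathcal{T}$ is tidy. Every $y_i$ appears twice with each sign. The arguments appear only unnegated: $u$ and $v$ twice each, and $s$ and $t$ once each.

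If $u$ and $v$ are false, then clauses 1--12 force all of $y_2,y_4,y_6,y_8$ to be false (see Lemma~\ref{lem:square} in the appendix). By clauses 13 and 14, every satisfying assignment of the respective enforcer has the following property:
\begin{equation}\label{eq:T}
\begin{aligned}
\mathcal{T}(u,v;s,t)&:\quad u,v\text{ both false}\ \Rightarrow\ s,t\text{ both true},\\
\overline{\mathcal{T}}(u,v;s,t)&:\quad u,v\text{ both true}\ \Rightarrow\ s,t\text{ both false}.
\end{aligned}
\end{equation}

The second ingredient is the enforcer of Berman et al.~\cite[p.\,3]{berman03}, with its six internal literals replaced by six different variables:
\[
\mathcal{P}(x,y,z):=\{\{a_1,a_2,a_3\},\{b_1,b_2,b_3\},\{a_1,b_1,x\},\{a_2,b_2,y\},\{a_3,b_3,z\}\}.
\]
This set is linear even if some of $x,y,z$ coincide. Each of its satisfying assignments has the property
\begin{equation}\label{eq:P}
x,y,z\text{ all false}\ \Rightarrow\ a_i\text{ and }b_{i+1}\text{ are both true for some }i,
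\end{equation}
with indices modulo 3. Indeed, suppose that $x,y,z$ are false and there is no such $i$. Whenever $a_i$ is true, $b_{i+1}$ is false, and so $a_{i+1}$ is true. By the first clause, all $a_i$ are then true. Thus all $b_i$ are false, which violates the second clause.

We now use $\mathcal{T}$ to merge the three cases in~\eqref{eq:P}. For distinct $x,y$, let
\begin{align*}
\mathcal{D}(x,y):={}&\mathcal{P}(x,x,y)\cup\{\{f_1,f_2,y\}\}\\
&\cup\overline{\mathcal{T}}(a_1,b_2;c_1,c_2)\cup\overline{\mathcal{T}}(a_2,b_3;c_1,c_2)\cup\overline{\mathcal{T}}(a_3,b_1;d_1,d_2)\\
&\cup\mathcal{T}(c_1,c_2;e_1,e_2)\cup\mathcal{T}(d_1,d_2;e_1,e_2)\cup\overline{\mathcal{T}}(e_1,e_2;f_1,f_2).
\end{align*}
Here $a_i,b_i$ are the variables of the displayed copy of $\mathcal{P}$, and $c_i,d_i,e_i,f_i$ are new. Suppose that a satisfying assignment sets $x$ and $y$ false. By~\eqref{eq:P} and~\eqref{eq:T}, it sets both of $c_1,c_2$ or both of $d_1,d_2$ false. In either case $e_1,e_2$ are true, and therefore $f_1,f_2$ are false. This violates $\{f_1,f_2,y\}$. Consequently, $\mathcal{D}(x,y)$ implies $x\vee y$.

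The six clauses in the first line form a linear formula. By Observation~\ref{obs:glue}, $\mathcal{D}(x,y)$ is linear. No clause contains both $x$ and $y$, so it is tidy. The variables that are not internal to a copy of $\mathcal{T}$ or $\overline{\mathcal{T}}$ appear as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $x,y$ & $a_i,b_i$ & $c_i$ & $d_i$ & $e_i$ & $f_i$\\ \hline
unnegated & 2&2&2&2&2&1\\ \hline
negated & 0&2&2&1&2&1\\ \hline
\end{tabular}
\end{center}

Next, take a new copy of $\mathcal{P}$, again with variables $a_i,b_i$, and put
\[
\mathcal{S}(x,y,z):=\mathcal{P}(x,y,z)\cup\overline{\mathcal{D}}(a_1,b_2)\cup\overline{\mathcal{D}}(a_2,b_3)\cup\overline{\mathcal{D}}(a_3,b_1).
\]
Since $\overline{\mathcal{D}}(a_i,b_{i+1})$ implies $\overline{a_i}\vee\overline{b_{i+1}}$, property~\eqref{eq:P} shows that $\mathcal{S}(x,y,z)$ implies $x\vee y\vee z$. By Observation~\ref{obs:glue}, $\mathcal{S}$ is tidy even if arguments coincide. Each argument position accounts for one unnegated appearance, and each internal variable appears at most twice with each sign. Finally, let
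\begin{align*}
\mathcal{U}:={}&\mathcal{S}(w_1,w_1,x)\cup\overline{\mathcal{S}}(w_1,w_2,w_2)\cup\mathcal{S}(w_2,w_2,x)\\
&\cup\overline{\mathcal{S}}(w_3,w_3,x)\cup\mathcal{S}(w_3,w_4,w_4)\cup\overline{\mathcal{S}}(w_4,w_4,x).
\end{align*}
If $x$ is false, the first line forces $w_1$ and $w_2$ to be true and also implies $\overline{w_1}\vee\overline{w_2}$. If $x$ is true, the second line forces $w_3$ and $w_4$ to be false and also implies $w_3\vee w_4$. So $\mathcal{U}$ is unsatisfiable. It is linear by Observation~\ref{obs:glue}, and each of $x,w_1,\ldots,w_4$ appears at most twice with each sign. The enforcers $\mathcal{T}$, $\mathcal{D}$, $\mathcal{S}$ have $14$, $90$, $275$ clauses and $9$, $68$, $210$ internal variables, respectively. We have shown the following.

\begin{prop}\label{prop:22}
There is an unsatisfiable $(2,2)$-admissible formula with 1265 variables and 1650 clauses.
\end{prop}

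It remains to make the numbers of appearances exact. For later use, we do this for arbitrary $p,q\geq1$. Take a variable for each point of $\mathbb{Z}_3^{p+q}$. A \emph{line in direction $i$} consists of three points that differ only in coordinate~$i$. Turn the lines in directions $1,\ldots,p$ into positive clauses and the lines in the other $q$ directions into negative clauses. The result is an instance of \LMS{p,q}.

Take two disjoint copies of this instance. Let $g_j$ and $h_j$ be the variables of the point $(j,0,\ldots,0)$ in the first and second copy. We obtain $\mathcal{Z}_{p,q}(x,y,z)$ by replacing the clauses $\{g_0,g_1,g_2\}$ and $\{h_0,h_1,h_2\}$ with
\[
\{g_0,h_1,x\},\quad\{g_1,h_2,y\},\quad\{g_2,h_0,z\}.
\]
Each new clause has one variable from each copy, and no two of them share an internal variable. Hence, the enforcer is tidy even if arguments coincide. All internal variables still have exactly $p$ unnegated and $q$ negated appearances. Set an internal variable true if and only if the coordinate sum of its point is nonzero modulo~3. Then every line has a true and a false variable, and $h_1,g_1,g_2$ are true. This satisfies the enforcer for all values of $x,y,z$.

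Now consider a $(p,q)$-admissible formula with $m^+$ positive and $m^-$ negative clauses. After adding at most two unused variables, the number $n$ of variables is divisible by~3. Then $pn-3m^+$ unnegated and $qn-3m^-$ negated appearances are missing, and both numbers are multiples of~3. Group the missing appearances of each sign into triples. Add a copy of $\mathcal{Z}_{p,q}$ for each unnegated triple and a copy of $\overline{\mathcal{Z}_{q,p}}$ for each negated triple. With Observation~\ref{obs:glue}, this proves the next lemma.

\begin{lem}\label{lem:pad}
Fix $p,q\geq1$. A $(p,q)$-admissible formula with $n$ variables can be extended in polynomial time, by $O(n)$ clauses, to an instance of \LMS{p,q}. Every satisfying assignment of the formula extends to one of the instance.
\end{lem}

In particular, $\mathcal{U}$ extends to an unsatisfiable instance of \LMS{2,2}.

\section{From an unsatisfiable instance to the main result}\label{sec:reduction}

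The principle that one unsatisfiable formula yields NP-hardness is due to Kratochv\'il et al.~\cite{kratochvil93} and builds on the implication cycles of Tovey~\cite{tovey84}. It has been adapted to linear formulas~\cite{porschen09}, to monotone formulas~\cite{darmann19}, and to separate bounds for the two signs~\cite[Lem.\,4]{zhang24}. Since we need these restrictions simultaneously, we give the reduction in full.

Fix $p\geq2$ and $q\geq1$, and suppose that some $(p,q)$-admissible formula is unsatisfiable. Let $\mathcal{W}$ be an inclusion-minimal unsatisfiable subset of it. Neither constant assignment satisfies $\mathcal{W}$, so it has clauses of both signs. For a literal $\ell$ on a new variable, choose a clause $C\in\mathcal{W}$ with the sign of $\ell$ and replace one literal of $C$ by $\ell$. The resulting formula $\mathcal{W}(\ell)$ is $(p,q)$-admissible. It is satisfiable, because we can satisfy $\mathcal{W}\setminus\{C\}$ and make $\ell$ true. Moreover, $\ell$ is true in every satisfying assignment, since otherwise that assignment would satisfy $\mathcal{W}$.

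Let $\varphi$ be an instance of \textsc{3-Sat} with $m$ clauses. We transform it in four steps.
\begin{enumerate}
\item For each variable $x$ with $k\geq1$ appearances, introduce variables $x_i,x_i'$ and clauses
\[
\{x_i,x_i'\},\quad\{\overline{x_i'},\overline{x_{i+1}}\}\qquad(0\leq i\leq k),
\]
with indices modulo $k+1$. These clauses form a cycle of length at least~4.
\item In the clauses of $\varphi$, replace the $i$th literal on $x$ by $x_i$ if it is unnegated, and by $x_i'$ if it is negated. We call the resulting positive clauses the \emph{main clauses}.
\item For each 2-clause from step~1, take a literal $\ell$ of the same sign on a new variable. Insert $\ell$ into the clause and add a new copy of $\mathcal{W}(\overline{\ell})$.
\item Apply Lemma~\ref{lem:pad}, and call the result $\varphi^*$.
\end{enumerate}

Let us check that the formula after step~3 is $(p,q)$-admissible. Each $x_i$ and $x_i'$ appears at most twice unnegated and once negated, and the variable of each $\ell$ appears once with each sign. The main clauses are pairwise disjoint, and each of them meets a cycle in at most one variable. Two clauses of a cycle share at most one variable. A copy of $\mathcal{W}(\overline{\ell})$ meets the rest of the formula only in the variable of $\ell$. Hence, the formula is linear and step~4 applies.

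The \emph{block} of $x$ consists of the enlarged clauses of its cycle and the copies of $\mathcal{W}(\overline{\ell})$ attached to them. An assignment of the variables $x_i,x_i'$ extends to a satisfying assignment of the block if and only if it satisfies the 2-clauses from step~1. These express the cyclic chain of implications
\[
\overline{x_0}\Rightarrow x_0'\Rightarrow\overline{x_1}\Rightarrow x_1'\Rightarrow\cdots\Rightarrow x_k'\Rightarrow\overline{x_0}.
\]
The chain holds exactly if all $x_i$ have one truth value and all $x_i'$ have the other. In that case, give $x$ the value of $x_0$. A main clause whose three blocks are satisfied then has the same value as the corresponding clause of $\varphi$. We arrive at the following statement.

\begin{lem}\label{lem:reduction}
Let $p\geq2$ and $q\geq1$ be fixed, and suppose that an unsatisfiable $(p,q)$-admissible formula exists. Then $\varphi\mapsto\varphi^*$ is a polynomial reduction from \textsc{3-Sat} to \LMS{p,q}, and $\varphi^*$ has $O(m)$ clauses and variables.
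\end{lem}

Proposition~\ref{prop:22} provides the required formula for $p=q=2$, which proves our main result.

\begin{thm}\label{thm:main}
\LMS{2,2} is NP-complete.
\end{thm}

\subsection*{Instances of large girth are satisfiable}

Theorem~\ref{thm:main} gives hardness for girth at least 6. We now show that unsatisfiable instances cannot have arbitrarily large girth. Monotonicity plays no role here, so let $\varphi$ be any formula of 3-clauses in which each literal appears exactly twice.

We choose a random partial assignment by a local maximum rule, as in Luby's algorithm~\cite{luby86}, and show that pure literals suffice to complete it (cf.\ Broder et al.~\cite{broder93} for random formulas). We use the Lov\'asz Local Lemma in the following form~\cite[Cor.\,5.1.2]{alon16}. Suppose that each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $\Delta$ of the others. If $e\rho(\Delta+1)\leq1$, then with positive probability none of them occurs.

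Give every \emph{literal} an independent uniform label from $[0,1]$. Almost surely the labels are distinct. A literal is \emph{marked} if it has the largest label in both clauses that contain it. So each clause has at most one marked literal. We define two further notions by recursion on $j$.
\begin{itemize}
\item Every literal is \emph{$0$-blocked}.
\item A literal is \emph{$j$-weak} if it is marked or $j$-blocked.
\item A literal $\ell$ is \emph{$(j+1)$-blocked} if $\overline{\ell}$ is not marked and lies in a clause whose two other literals are $j$-weak.
\end{itemize}
Choose an integer $d$ with $0.98^d\leq1/40$, put $c:=4^{4d+7}$, and choose an integer $L\geq1$ with
\begin{equation}\label{eq:L}
e\cdot(9/40)^L\cdot 6cL^2\,4^{L-1}\leq1.
\end{equation}
This is possible because $4\cdot 9/40<1$. Assume that $\varphi$ has girth at least $g_0:=4L+4d+8$. Then every ball of radius $2L+2d+3$ in the incidence graph induces a tree. A literal is marked with probability $1/5$. By Lemma~\ref{lem:blocked} in the appendix, it is $d$-blocked with probability at most $1/40$. It is therefore $d$-weak with probability at most $9/40$.

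A \emph{chain} is a sequence of triples $(\ell_i,r_i,s_i)$, $1\leq i\leq L$, such that $C_i=\{\ell_i,r_i,s_i\}$ is a clause of $\varphi$ and $\ell_{i+1}=\overline{r_i}$ for $i<L$. A chain describes a non-backtracking walk in the incidence graph, and by the girth assumption this walk is a path. Call the chain \emph{bad} if $s_1,\ldots,s_L$ are all $d$-weak.

By Lemma~\ref{lem:blocked} and the definition of marking, whether $s_i$ is $d$-weak depends only on the labels of
\begin{itemize}
\item the three literals of $C_i$ and the literal $\overline{s_i}$, and
\item literals whose variables are reached from $C_i$, through the variable of $s_i$, by a path of length at most $2d+3$.
\end{itemize}
For different $i$ these sets of literals are disjoint. Here we use the girth assumption, and the fact that $r_i$ and $\ell_{i+1}$ have separate labels. So a chain is bad with probability at most $(9/40)^L$.

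A given clause lies in at most $6L\,4^{L-1}$ chains: there are $L$ positions, six ways to order its literals, and four ways to extend a partial chain by one triple in a given direction. The events for two chains can involve a common label only if the chains contain clauses at distance at most $4d+6$. The incidence graph has maximum degree~4, so at most $c$ clauses lie within this distance of a given clause. We may thus take $\Delta+1=6cL^2\,4^{L-1}$. By~\eqref{eq:L} and the Local Lemma, there are distinct labels for which no chain is bad. Fix such labels.

For every variable that has a marked literal, choose one such literal and make it false. Leave all other variables unassigned. Suppose that this partial assignment does not extend to a satisfying one. Let $K\subseteq\varphi$ be an inclusion-minimal set of clauses that no extension satisfies. By minimality, no clause of $K$ has a true literal. Every false literal is marked, so each clause of $K$ has at least two unassigned literals. Furthermore, if an unassigned literal $\ell$ belongs to some $C\in K$, then $\overline{\ell}$ also belongs to a clause of $K$. Otherwise, we could satisfy $K\setminus\{C\}$ and then make $\ell$ true.

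We claim that all literals in clauses of $K$ are $j$-weak for every $j$. This is clear for $j=0$, and for false literals, which are marked. If $\ell$ is unassigned, then $\overline{\ell}$ is not marked and lies in a clause of $K$. By induction, the literals of that clause are $j$-weak, so $\ell$ is $(j+1)$-blocked. This proves the claim.

Now build a chain in $K$, starting with any $C_1\in K$ and $\ell_1\in C_1$. In step $i$, choose an unassigned literal $r_i\in C_i\setminus\{\ell_i\}$, and continue with a clause of $K$ that contains $\overline{r_i}$. By the claim this chain is bad, a contradiction. We have proved the following theorem.

\begin{thm}\label{thm:girth}
There is a constant $g_0$ such that every formula of 3-clauses that has girth at least $g_0$, and in which each literal appears exactly twice, is satisfiable. In particular, this holds for all instances of \MS{2,2} of girth at least $g_0$.
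\end{thm}

We made no attempt to optimize $g_0$, and we do not know whether there are unsatisfiable instances of girth~8.

\section{On other numbers of variable appearances}\label{sec:once}

The formula $\mathcal{U}$ is $(p,q)$-admissible for all $p,q\geq2$, so Lemma~\ref{lem:reduction} already covers these pairs. For $q=1$ we need a different formula. We build it recursively and keep track of the clauses that are still too short, in the spirit of Hoory and Szeider~\cite{hoory05}. To preserve linearity, we also record how the short clauses intersect.

A \emph{seed} is a linear monotone formula $\mathcal{E}$ with a distinguished variable $r$, its \emph{root}, such that
\begin{enumerate}
\item[(a)] each variable appears at most five times unnegated and at most once negated, and $r$ is never negated;
\item[(b)] no satisfying assignment sets $r$ false;
\item[(c)] either $\mathcal{E}=\{\{r\}\}$, or $\mathcal{E}$ consists of 3-clauses and positive 2-clauses, and the 2-clauses are the edges of a union of vertex-disjoint stars.
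\end{enumerate}
We write $\mathcal{E}_0$ for the seed $\{\{r\}\}$. The \emph{type} of any other seed lists the numbers of edges of its stars.

Given seeds $\mathcal{E},\mathcal{E}',\mathcal{E}''$, we define $[\mathcal{E},\mathcal{E}',\mathcal{E}'']$ as follows. Take copies on disjoint sets of variables, with roots $r_1,r_2,r_3$, and add the clause $\{\overline{r_1},\overline{r_2},\overline{r_3}\}$. Then insert a new root $r$, unnegated, into each 1-clause and into one 2-clause of each star.

The clauses that receive $r$ are positive and were pairwise disjoint, and the negative clause has one variable from each copy. Hence, the result is linear and monotone. If $r$ is false, then $r_1,r_2,r_3$ are forced to be true, which violates the negative clause. This gives~(b). Each old star loses one edge, and it disappears if that was its only edge. If $j\geq1$ of the three seeds equal $\mathcal{E}_0$, then their 1-clauses become a new star with centre $r$ and $j$ edges, which is disjoint from the other stars. This gives~(c). Finally, (a) holds provided that $r$ appears at most five times. The number of its appearances is the number of old stars plus the number of copies of $\mathcal{E}_0$.

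These rules produce the following seeds.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Seed & Appearances of the root & Type\\ \hline\hline
$\mathcal{E}_1=[\mathcal{E}_0,\mathcal{E}_0,\mathcal{E}_0]$ & 3 & $(3)$\\
$\mathcal{E}_2=[\mathcal{E}_1,\mathcal{E}_0,\mathcal{E}_0]$ & 3 & $(2,2)$\\
$\mathcal{E}_3=[\mathcal{E}_2,\mathcal{E}_0,\mathcal{E}_0]$ & 4 & $(1,1,2)$\\
$\mathcal{E}_4=[\mathcal{E}_3,\mathcal{E}_0,\mathcal{E}_0]$ & 5 & $(1,2)$\\
$\mathcal{E}_5=[\mathcal{E}_4,\mathcal{E}_4,\mathcal{E}_0]$ & 5 & $(1,1,1)$\\
$\mathcal{E}_6=[\mathcal{E}_5,\mathcal{E}_0,\mathcal{E}_0]$ & 5 & $(2)$\\
$\mathcal{E}_7=[\mathcal{E}_5,\mathcal{E}_6,\mathcal{E}_0]$ & 5 & $(1,1)$\\
$\mathcal{E}_8=[\mathcal{E}_7,\mathcal{E}_7,\mathcal{E}_0]$ & 5 & $(1)$\\
$\mathcal{E}_9=[\mathcal{E}_8,\mathcal{E}_8,\mathcal{E}_8]$ & 3 & empty\\ \hline
\end{tabular}
\end{center}
The seed $\mathcal{E}_9$ has only 3-clauses. Three disjoint copies of it, together with the negative clause on their roots, establish the next proposition.

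\begin{prop}\label{prop:51}
There is an unsatisfiable $(5,1)$-admissible formula.
\end{prop}

This formula is $(p,1)$-admissible for each $p\geq5$, and negating all literals exchanges $p$ and $q$. Lemma~\ref{lem:reduction} and Propositions~\ref{prop:22} and~\ref{prop:51} therefore yield the general form of our result.

\begin{thm}\label{thm:all}
Let $p,q\geq1$ be fixed, with $\min(p,q)\geq2$ or $\max(p,q)\geq5$. Then \LMS{p,q} is NP-complete.
\end{thm}

The reduction has two quantitative consequences. Feige~\cite[Prop.\,2.1.2]{feige98} proved that, for some $\delta>0$, it is NP-hard to distinguish satisfiable \textsc{3-Sat} instances with exactly five appearances per variable from such instances in which every assignment violates at least $\delta m$ of the $m$ clauses. Let $\varphi$ have five appearances per variable, and consider an assignment that violates $t$ clauses of $\varphi^*$. Give each variable $x$ of $\varphi$ the value of $x_0$. If this violates a clause of $\varphi$, then its main clause or a clause in one of its three blocks is violated. A clause of $\varphi^*$ accounts in this way for at most five clauses of $\varphi$. So at most $5t$ clauses of $\varphi$ are violated, and in Feige's second case we obtain $t\geq\delta m/5$. As $\varphi^*$ has $O(m)$ clauses, this is a constant fraction of them.

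Moreover, the Exponential Time Hypothesis implies that \textsc{3-Sat} with $m$ clauses cannot be decided in time $2^{o(m)}$~\cite{impagliazzo01}, and $\varphi^*$ has $O(m)$ variables.

\begin{cor}\label{cor:gap}
Let $p,q$ be as in Theorem~\ref{thm:all}. There is an $\varepsilon=\varepsilon(p,q)>0$ such that it is NP-hard to distinguish satisfiable instances of \LMS{p,q} from instances in which every assignment violates at least an $\varepsilon$-fraction of the clauses. Under the Exponential Time Hypothesis, instances with $n$ variables cannot be decided in time $2^{o(n)}$.
\end{cor}

\appendix

\section{Proofs}

\begin{lem}\label{lem:square}
An assignment that satisfies clauses 1--12 of $\mathcal{T}(u,v;s,t)$ and sets $u$ and $v$ false also sets $y_2,y_4,y_6,y_8$ false.
\end{lem}

\begin{proof}
Delete $u$ and $v$ from clauses 9--12. The twelve clauses are then invariant under a quarter turn of the square, which acts on the indices as $(1\,3\,9\,7)(2\,6\,8\,4)$. It is therefore enough to show that $y_2$ is false. Suppose that $y_2$ is true. In each of the following cases, we list literals in the order in which they are forced to be true. The responsible clause is given in brackets.

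\emph{Case 1: $y_8$ is false.} We get $y_3$~[11], $\overline{y_1}$~[1], $y_6$~[9], $\overline{y_9}$~[6], $y_4$~[10], $\overline{y_5}$~[2]. Clause~7 is violated.

\emph{Case 2: $y_8$ and $y_1$ are true.} We get $\overline{y_5}$~[5], $\overline{y_3}$~[1], $y_7$~[8], $\overline{y_9}$~[3], $y_4$~[10]. Clause~4 is violated.

\emph{Case 3: $y_8$ is true and $y_1$ is false.} We get $\overline{y_5}$~[5], $y_9$~[7], $\overline{y_7}$~[3], $y_3$~[8], $y_6$~[9]. Clause~6 is violated.
\end{proof}

The second lemma uses the setting of the proof of Theorem~\ref{thm:girth}. Let $\ell$ be a literal on the variable $x$. A variable lies \emph{behind} $\ell$ if the shortest path from $x$ to it starts with a clause containing $\overline{\ell}$. By the girth assumption, this path is unique at the distances considered.

\begin{lem}\label{lem:blocked}
Let $0\leq j\leq d$. Whether $\ell$ is $j$-blocked depends only on the label of $\overline{\ell}$ and on the labels of literals whose variables lie behind $\ell$ at distance at most $2j+2$ from $x$. The probability $u_j$ of this event is the same for all $\ell$, and $u_j\leq0.98^j$.
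\end{lem}

\begin{proof}
We use induction, starting with $u_0=1$. Let $j<d$, and let $\{\overline{\ell},k_1,k_2\}$ and $\{\overline{\ell},k_3,k_4\}$ be the clauses containing $\overline{\ell}$. Which of these five literals are marked is determined by 13 labels: their own, and those of the two further literals in the second clause of each $k_i$. By induction and the girth assumption, the four events ``$k_i$ is $j$-blocked'' depend on pairwise disjoint sets of labels, which also avoid these 13. Apart from $\overline{\ell}$, all literals involved have their variables behind $\ell$ at distance at most $2j+4$. This proves the first assertion for $j+1$. It also shows that the four events are independent of each other and of the five marks.

Each of the five literals is marked with probability $1/5$. The marks of $k_1$ and $k_3$ are decided by two sets of five labels that have only the label of $\overline{\ell}$ in common. Both are marked if and only if one of them has the largest of all nine labels and the other has the largest label in its own set. This has probability $2\cdot\frac19\cdot\frac15=\frac2{45}$.

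Let $A$ be the event that $k_1$ or $k_2$ is marked, and let $B$ be the event that $k_3$ or $k_4$ is marked. A clause has at most one marked literal, so $\Pr(A)=\Pr(B)=\frac{18}{45}$ and $\Pr(A\cap B)=\frac{8}{45}$. Both events exclude that $\overline{\ell}$ is marked. With $u:=u_j$, we obtain the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Case & Probability & $\Pr(\ell\text{ is $(j+1)$-blocked}\mid\text{case})$\\ \hline\hline
$\overline{\ell}$ is marked & $9/45$ & $0$\\
both $A$ and $B$ & $8/45$ & $1-(1-u)^2$\\
exactly one of $A,B$ & $20/45$ & $1-(1-u)(1-u^2)$\\
none of the above & $8/45$ & $1-(1-u^2)^2$\\ \hline
\end{tabular}
\end{center}
Summing over the cases gives
\[
u_{j+1}=\frac{u}{45}\,\bigl(36+28u-20u^2-8u^3\bigr).
\]
Since $8u^3-6u+2=2(u+1)(2u-1)^2\geq0$, the bracket is at most $38+22u-20u^2\leq44.05$. Hence, $u_{j+1}\leq0.98\,u_j$.
\end{proof}

\section{Enforcer $\mathcal{T}(u,v;s,t)$}

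None of our proofs relies on a computation. For readers who wish to test property~\eqref{eq:T} with a SAT solver, here is $\mathcal{T}$ as a Python list. The numbers $1,\ldots,9$ stand for $y_1,\ldots,y_9$, and $10,11,12,13$ stand for $u,v,s,t$.

\begin{verbatim}
[[-1,-2,-3], [-4,-5,-6], [-7,-8,-9], [-1,-4,-7], [-2,-5,-8],
 [-3,-6,-9], [1,5,9], [3,5,7], [1,6,10], [4,9,10], [3,8,11],
 [2,7,11], [2,4,12], [6,8,13]]
\end{verbatim}

\end{document}
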